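\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}

\title{A Maximum Principle Explains Why Disentangled\\ Cumulants Transfer to New Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that can control each feature of its environment without disturbing the others should be able to control all of them together. \citet{grimm2019} formalised this as a theorem: generalised policy improvement over $km$ policies, each of which steers one of $k$ independently controllable features into one of $m$ bins, achieves every combination of bins. We give a self-contained proof that consists of two inequalities. Among the states from which the goal is never reached, take one that meets the most targets. Greedy action selection bounds its value from above, and the policy for any missing target exceeds that bound. The argument needs no formula for the successor feature matrix or for the improved policy, and it covers stochastic dynamics, general state spaces and arbitrary tie-breaking. We make explicit one condition that the original uses tacitly, namely that each target bin can be reached on its own. When this condition fails, no policy achieves the goal.
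\end{abstract}

\section{Introduction}

Many everyday tasks are lists of requirements that can be met in any order. Someone who can put away each toy without moving the others needs no further training to tidy a room. \citet{grimm2019} proposed a way to give reinforcement learning (RL) agents the same ability. Their agent first learns one policy for each bin of each disentangled feature, and then combines these policies through Generalised Policy Improvement (GPI). Their main result (Theorem~4.1 of that paper) states that if the features are \emph{optimally independently controllable}, then the combined policy achieves any prescribed combination of bins.

The original proof sets out to determine which action GPI takes. It derives a form for the successor feature matrix, substitutes it into the GPI objective, eliminates the policies for non-target bins, and separates met from unmet targets. It then argues informally about the trajectories of the resulting rule. Some of these steps require more than independent controllability provides (see Sec.~\ref{sec:examples}).

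The contribution of this paper is a proof in which none of these steps occurs. We never determine the action that GPI takes, and we do not show that a target stays met once it has been met. We only compare two bounds on the value of one extremal state. The same proof handles goals that leave some features unconstrained, and so covers all $(m+1)^k$ tasks announced by \citet{grimm2019}, including the $m^k$ in their formal statement.

\paragraph{Related work}
The setting, the theorem and the choice of task weights are due to \citet{grimm2019}, and we know of no proof of the theorem other than theirs. Independent controllability was studied earlier by \citet{thomas2017}. The closest later result is that of \citet{alver2022}, who analyse the undiscounted return of GPI over independent policies under deterministic dynamics. They include reachability in their definition of independent features, and they also proceed through a lemma on the form of the successor features. Both ingredients of our proof are standard. The one-step inequality for a maximum of value functions underlies parallel rollout \citep{chang2004} and the GPI theorem \citep{barreto2017}; we derive it where it is used. Examining a maximiser over a closed set of states is the usual maximum principle argument for Markov chains \citep[Ch.~1]{levin2017}, and closed sets also appear in analyses of policy improvement for reachability \citep[e.g.][]{xuan2026}. What we add is the observation that the theorem follows at once if the quantity maximised is the number of targets met.

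\section{Background}

\paragraph{RL formalism.}
We consider a Markov decision process with states $\mathcal{S}$, actions $\mathcal{A}$, transition kernel $\mathcal{P}$ and discount factor $\gamma\in[0,1)$. The state space may be any measurable space, and all functions and policies are taken to be measurable. For a bounded reward $r:\mathcal{S}\to\mathbb{R}$ and a policy $\pi:\mathcal{S}\to\mathcal{A}$, the value functions are
\begin{equation}\label{eq:values}
V_r^\pi(s)=\E_\pi\Big[\sum_{t=0}^\infty\gamma^t r(s_t)\;\Big|\;s_0=s\Big],
\qquad
Q_r^\pi(s,a)=r(s)+\gamma\,\E_{s'\sim\mathcal{P}(\cdot|s,a)}\big[V_r^\pi(s')\big].
\end{equation}
They are bounded, linear in $r$, and related by the Bellman equation $V_r^\pi(s)=Q_r^\pi(s,\pi(s))$.

\paragraph{Successor features.}
The successor features of $\pi$ for a family of rewards $\phi_1,\dots,\phi_n$, called cumulants, are the functions $\psi_l^\pi=Q_{\phi_l}^\pi$. By linearity, $\sum_l w_l\psi_l^\pi$ is the action-value function of $\pi$ for the reward $\sum_l w_l\phi_l$. This identity is known as Generalised Policy Evaluation (GPE).

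\section{Feature Control with GPE and GPI}

This section recalls the construction of \citet{grimm2019}. As in their work, the optimal policies and maximising actions below are taken to exist, which is automatic when $\mathcal{A}$ is finite.

\paragraph{Representation.}
The agent has features $f_1,\dots,f_k:\mathcal{S}\to[0,1]$ and bins $b_j=[(j-1)/m,\,j/m)$ for $j\in[m]$. Each feature and bin define a cumulant $\phi_{ij}(s)=\ind\{f_i(s)\in b_j\}$.

\paragraph{Intrinsic RL.}
For each pair $(i,j)$ the agent fixes a deterministic policy $\pi^*_{ij}$ that is optimal for the reward $\phi_{ij}$. It stores the successor features $\psi^{\pi^*_{ij}}_{lh}$ of this policy for all cumulants $\phi_{lh}$.

\paragraph{Transfer.}
Weights $w\in\mathbb{R}^{k\times m}$ specify the reward $r=\sum_{lh}w_{lh}\phi_{lh}$. A GPI policy for $w$ is any policy with
\begin{equation}\label{eq:gpi}
\pi_w^{\mathrm{GPI}}(s)\in\argmax_a\ \max_{ij}\ Q_r^{\pi^*_{ij}}(s,a),
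\qquad\text{where}\quad
Q_r^{\pi^*_{ij}}=\sum_{lh}w_{lh}\,\psi_{lh}^{\pi^*_{ij}}.
\end{equation}

\section{Theoretical Results}

\paragraph{Optimal independent controllability.}
The features $f_{1:k}$ are \emph{optimally independently controllable} (OIC) if, when $\pi^*_{ij}$ is followed from any state $s_0$,
\begin{equation}\label{eq:oic}
\E\big[\phi_{lh}(s_t)\big]=\phi_{lh}(s_0)
\qquad\text{for all } l\neq i \text{ and all } j,h,t.
\end{equation}
\citet{grimm2019} state this for $t$ up to an unspecified horizon. The horizon is immaterial: since $s_0$ is arbitrary, the case $t=1$ gives all $t$ by the Markov property.

\paragraph{Guarantees for conjunctions of goals.}
Choose a set of features $I\subseteq[k]$ and a target bin index $b(i)\in[m]$ for each $i\in I$. The corresponding goal and weights are
\[
g=\{s:\phi_{ib(i)}(s)=1\text{ for all } i\in I\},
\qquad
w^g_{ij}=\ind\{i\in I \text{ and } j=b(i)\}.
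\]
The case $I=[k]$ gives exactly the goals and weights of the original theorem. With $R_g(s)=\ind\{s\in g\}$, a policy $\pi$ \emph{achieves} $g$ if $V^\pi_{R_g}(s)>0$ at every state $s$.

We say that the targets of $g$ are \emph{reachable} if each is achieved by its own policy:
\begin{equation}\label{eq:reach}
V^{\pi^*_{ib(i)}}_{\phi_{ib(i)}}(s)>0\qquad\text{for all } i\in I \text{ and } s\in\mathcal{S}.
\end{equation}
The original statement leaves this implicit in the word ``controllable'', and the last step of the original proof relies on it. It does not follow from~(\ref{eq:oic}), which holds even if no action ever changes the state. Assuming it loses nothing. Indeed, $R_g\le\phi_{ib(i)}$ and $\pi^*_{ib(i)}$ is optimal, so the value in~(\ref{eq:reach}) is at least $V^\pi_{R_g}(s)$ for every $\pi$. Hence~(\ref{eq:reach}) holds whenever any policy at all achieves $g$, and the following statement includes every instance in which the conclusion of the original is true.

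\begin{theorem}\label{thm:main}
If $f_{1:k}$ are OIC and the targets of $g$ are reachable, then $\pi^{\mathrm{GPI}}_{w^g}$ achieves $g$.
\end{theorem}

\begin{proof}
If $\gamma=0$ then~(\ref{eq:reach}) says that $g=\mathcal{S}$, so let $\gamma>0$. Write $\pi=\pi^{\mathrm{GPI}}_{w^g}$. The reward $r=\sum_{i\in I}\phi_{ib(i)}$ specified by $w^g$ counts the targets met. Let $U=\max_{ij}V_r^{\pi^*_{ij}}$.

Suppose that $D=\{s:V^\pi_{R_g}(s)=0\}$ is nonempty. By the Bellman equation, each $s\in D$ lies outside $g$, and its successor $s'$ under $\pi$ lies in $D$ almost surely. As $r$ takes finitely many values, some $x\in D$ maximises $r$ over $D$. For every $s\in D$,
\begin{equation}\label{eq:upper}
U(s)\;\le\;\max_{ij}Q_r^{\pi^*_{ij}}(s,\pi(s))\;\le\; r(x)+\gamma\sup_D U .
\end{equation}
The first inequality holds because $\pi(s)$ scores at least as well in~(\ref{eq:gpi}) as each action $\pi^*_{ij}(s)$. The second is~(\ref{eq:values}) with $r(s)\le r(x)$ and $s'\in D$. Taking the supremum over $s\in D$ gives $\sup_D U\le r(x)/(1-\gamma)$.

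But $x\notin g$, so $\phi_{ib(i)}(x)=0$ for some $i\in I$. Under $\pi^*_{ib(i)}$ started at $x$, the other terms of $r$ have expected sum $r(x)$ at every time, by~(\ref{eq:oic}). Therefore, by~(\ref{eq:reach}),
\begin{equation}\label{eq:lower}
U(x)\;\ge\;V_r^{\pi^*_{ib(i)}}(x)\;=\;\frac{r(x)}{1-\gamma}+V^{\pi^*_{ib(i)}}_{\phi_{ib(i)}}(x)\;>\;\frac{r(x)}{1-\gamma},
\end{equation}
a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

The proof is now complete. This section gives two examples that relate it to the original argument.

\paragraph{The off-diagonal formula.}
Lemma~4.1 of \citet{grimm2019} asserts that $\psi^{\pi^*_{ij}}_{lh}(s,a)=\phi_{lh}(s)/(1-\gamma)$ for $l\ne i$ and every action $a$. What~(\ref{eq:values}) and~(\ref{eq:oic}) give is
\[
\psi^{\pi^*_{ij}}_{lh}(s,a)=\phi_{lh}(s)+\frac{\gamma}{1-\gamma}\,\E_{s'\sim\mathcal{P}(\cdot|s,a)}\big[\phi_{lh}(s')\big].
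\]
The two agree for $a=\pi^*_{ij}(s)$, and this on-policy geometric sum is the one computation that~(\ref{eq:lower}) shares with the original proof. For $\gamma>0$ they disagree whenever $a$ can change $\phi_{lh}$. The original proof uses the formula for all actions in reducing GPI to the rule
\begin{equation}\label{eq:rule}
\argmax_a\ \max_{i\,:\,\phi_{ib(i)}(s)=0}\ \psi^{\pi^*_{ib(i)}}_{ib(i)}(s,a).
\end{equation}

To see that the difference matters, let $\gamma>0$, let the state be a pair of bits, let $f_i$ be half the $i$-th bit, and take $m=2$. Four actions write a given value into a given bit, and a fifth swaps the bits. Let $\pi^*_{ij}$ always write $j-1$ into bit $i$. These policies are optimal, and~(\ref{eq:oic}) and~(\ref{eq:reach}) hold for $g=\{11\}$. At both $01$ and $10$ the swap attains the maximum $\gamma/(1-\gamma)$ in~(\ref{eq:rule}), so that rule allows the agent to swap forever. GPI itself scores writing the missing $1$ at $1+2\gamma/(1-\gamma)$ and scores the swap lower by $\gamma$. It reaches the goal, as Theorem~\ref{thm:main} requires. Thus the guarantee belongs to the policy~(\ref{eq:gpi}) named in the original statement, and need not survive the substitution of the off-diagonal formula.

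\paragraph{Reaching the goal with probability one.}
For $\gamma>0$, achieving $g$ means reaching it with positive probability from every state. The closing sentence of the original proof speaks of eventually reaching it. Under deterministic dynamics these are the same. When $\mathcal{S}$ is finite, Theorem~\ref{thm:main} gives $T$ and $p>0$ such that from every state GPI reaches $g$ within $T$ steps with probability at least $p$. It then avoids $g$ for $nT$ steps with probability at most $(1-p)^n$, and so reaches $g$ almost surely. In general, positive probability is all that can be claimed. Take $k=1$, so that OIC is vacuous, and a single action that moves on $\mathbb{Z}$ by $+1$ with probability $2/3$ and by $-1$ otherwise. The goal $\{0\}$ is achieved, but from state $1$ it is reached with probability only $1/2$.

\section{Conclusions}

We have derived the achievability theorem of \citet{grimm2019} directly from the definitions. On a set of states that GPI never leaves, no base policy can be worth more than receiving the best reward in that set forever. Outside the goal, independent controllability supplies a base policy that is worth more than receiving the current reward forever. Hence every nonempty set that GPI never leaves meets the goal.

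\end{document}
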